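# Information loss in spectral dimensionality reduction for HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Rodu and Ungar showed that a hidden Markov model (HMM) with $m$ states can be identified from the first three moments of an $m$-dimensional word embedding. We ask how much of the Fisher information in the trigrams such moments retain, given the best embedding of dimension $d$ and the best estimator. The answer depends on $\rho$, the ratio of the largest to the smallest trigram likelihood ratio, and has a threshold at $d\asymp m^2$. For fixed $m$, the worst-case loss is a factor of order $\rho$ when $m\le d\le m^2/300$. It is of order $\max\{1,\log^{2m-2}\rho/d^2\}$ when $d\ge 6m^2$. Both rates are unchanged if the middle word is left unreduced, as in the method of Hsu, Kakade and Zhang. When $m\gg\log\rho$, the loss is $\rho^{1-o(1)}$ even in dimension polynomial in $\rho$. Reduction can then nearly square the asymptotic relative variance of an estimated transition probability.

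## 1 Introduction

In language modeling, the table of trigram counts is much larger than the HMM used to explain it. Spectral methods therefore compress the table before fitting the model. For $v$ words and $m$ states, Hsu et al. (2012) project the two outer words onto $m$ dimensions, leaving a tensor with $vm^2$ entries. Foster et al. (2012) also project the middle word, leaving $m^3$ entries. They further propose dividing each projected word by its frequency.

The reduced moments identify the model, but they need not be sufficient statistics. The poor performance of spectral methods on limited data is usually addressed by improving the estimator. No such improvement can recover information that the moments have already discarded. How much do they discard, and can a better weighting, a different embedding, or a few more dimensions prevent the loss?

We answer these questions in the worst case. Our lower bounds allow the embedding to be chosen with full knowledge of the true HMM.

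### 1.1 HMM set-up and notation

An HMM has a column-stochastic transition matrix $T$, an initial distribution $\pi$, and a $v\times m$ emission matrix $O$ with columns $O_h$. We observe $N$ independent triples $x=(x_1,x_2,x_3)$ from

$$P=\sum_{h,i,k}\pi_hT_{ih}T_{ki}\;O_h\otimes O_i\otimes O_k. \tag{1}$$

We assume that $\pi>0$, that $P>0$, and that $T$ and $O$ have rank $m$. The law of the first word is $P_1=O\pi$. As in Foster et al., we are given a matrix $U$ whose columns form a basis of $\mathcal U=\operatorname{range}(O)$.

A *family* is a smooth curve of HMMs with this emission range, passing through the true HMM. Its *direction* is the derivative $u=dP/d\theta$ at the truth, assumed nonzero. Every direction lies in $\mathcal U^{\otimes3}$ and has entries summing to zero. Counting the free parameters of $\pi$, $T$ and $O$ shows that the directions span a space $\mathcal T$ of dimension at most $2m^2$.

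We write $\langle f,g\rangle$ and $\|g\|$ for the Euclidean inner product and norm of arrays, and $\|g\|_P^2=\sum_xP(x)g(x)^2$. The Fisher information in one triple is $I(u)=\sum_xu(x)^2/P(x)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 1.2 The information in a reduced model

An *embedding* is any map $y:[v]\to\mathbb R^d$. Let $V=\mathbb R^v$, and let $F\subset V$ be spanned by the coordinates of $y$ and the constant function. We consider three spaces of statistics:

$$
\begin{aligned}
\mathcal G_3&=F\otimes F\otimes F,\\
\mathcal G_2&=F\otimes V\otimes F,\\
\mathcal G_1&=F\otimes V\otimes V+V\otimes F\otimes V+V\otimes V\otimes F.
\end{aligned}
$$

The subscript counts the reduced words. The empirical means of $\mathcal G_3$ include the moments $\widehat\mu,\widehat\Sigma,\widehat K$ of Foster et al. The space $\mathcal G_2$ has the format of the tensor of Hsu et al. The space $\mathcal G_1$ contains both, along with all three unreduced tables of pair counts.

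The information in such a space $\mathcal G$ is

$$I_{\mathcal G}(u)=\max_{0\ne g\in\mathcal G}\frac{\langle u,g\rangle^2}{\|g\|_P^2}\le I(u).$$

Its meaning is standard (Godambe, 1960; Hansen, 1982).

**Lemma 1.** *Let $\widehat\gamma$ list the empirical means of a basis of $\mathcal G$. Suppose $\phi$ is differentiable and $\phi(\mathbb E_\theta\widehat\gamma)=\theta$ along a family with direction $u$. Then the limiting normal law of $\sqrt N(\phi(\widehat\gamma)-\theta)$ has variance at least $1/I_{\mathcal G}(u)$. If $I_{\mathcal G}(u)>0$, some $\phi$ attains this bound.*

**Proof:** By the delta method, the variance is $\|g\|_P^2$ for a centered $g\in\mathcal G$. Differentiating the identity for $\phi$ gives $\langle u,g\rangle=1$, and the bound follows. To attain it, take a maximizing $g$ and locally invert $\theta\mapsto\mathbb E_\theta g$. $\Box$

Maximum likelihood on the raw triples has asymptotic variance $1/I(u)$. Thus $I(u)/I_{\mathcal G}(u)$ is the asymptotic factor by which reduction increases the required sample size.

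### 1.3 Comparison to Foster et al.

Foster et al. and Hsu et al. study upper bounds on the errors of particular estimators. We study the statistics themselves, and do not use those bounds. We reach three conclusions.

1. The inverse frequency weighting of Foster et al. has the best possible worst-case dependence on $\rho$, among all embeddings of dimension up to $m^2/300$.
2. At dimension $6m^2$, that dependence drops from linear to polylogarithmic. We find the exact power of the logarithm.
3. Projecting the middle word costs nothing further in these rates. In the polylogarithmic regime, each of the first two projections costs the same factor, and the third is free.

## 2 Theorems

**Definition 1.** The likelihood ratio of a triple is

$$\lambda(x)=\frac{P(x)}{P_1(x_1)P_1(x_2)P_1(x_3)}.$$

The *spread* of the HMM is $\max_x\lambda(x)/\min_x\lambda(x)$.

**Definition 2.** For $j\in\{1,2,3\}$, the *worst-case loss* is

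$$L_j(m,d,\rho)=\sup_{\text{HMM}}\ \inf_{y}\ \sup_{u}\ \frac{I(u)}{I_{\mathcal G_j}(u)}.$$

The HMM has at most $m$ states, spread at most $\rho$, and any finite vocabulary. The embedding $y$ has dimension $d$, and $u$ ranges over directions.

Clearly $1\le L_1\le L_2\le L_3$. By (1), each $\lambda(x)$ is a weighted average of the numbers

$$\frac{T_{ih}T_{ki}}{\pi_i\pi_k}. \tag{2}$$

So when $T>0$, the spread has a bound that does not involve the vocabulary. It can be large only if some transition, or some initial state, is rare.

**Theorem 1.** *Let $d\ge m\ge2$, $\rho>1$ and $j\in\{1,2,3\}$, and write $L_j=L_j(m,d,\rho)$.*

*(a) We always have $L_j\le(1+\rho)^2/(4\rho)$. The embedding $y^*(x)=U^\top\delta_x/P_1(x)$, where $\delta_x$ is the indicator vector of the word $x$, achieves this bound.*

*(b) If $d\le m^2/300$, then $L_j\ge\rho/m^{12}$.*

*(c) If $d\ge6m^2$ and $\log\rho\ge m$, then with $D=(\log\rho/m)^{m-1}$,*

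$$C^{-m}\max\{1,D/d\}^{\min(j,2)}\ \le\ L_j\ \le\ C^{m}\max\{1,D/d\}^{\min(j,2)}.$$

*(d) For all $\beta,\epsilon>0$ there is a constant $C_0$ such that $L_j\ge\rho^{1-\epsilon}$ whenever $\rho\ge C_0$, $m\ge C_0\log\rho$ and $d\le\rho^\beta$.*

We give two corollaries before the proof. The second concerns relative accuracy, the criterion used by Foster et al.

**Corollary 1.** *Fix $m\ge300$ and let $\rho\to\infty$. The least dimension for which $L_3=o(\rho)$ lies between $m^2/300$ and $6m^2$. For each fixed $d\ge6m^2$, both $L_2$ and $L_3$ are of order $\log^{2m-2}\rho$.*

**Proof of Corollary 1:** The loss is nonincreasing in $d$. Apply parts (b) and (c). $\Box$

**Corollary 2.** *Fix $\beta,\epsilon>0$. For all large $\rho$ there is a one-parameter family with $O(\log\rho)$ states, indexed by a transition probability $\theta$ and with spread at most $\rho$ at the truth, for which the following holds. The asymptotic variance of $\sqrt N(\widehat\theta/\theta-1)$ is at most $\rho^{1+\epsilon}$ for maximum likelihood. It is at least $\rho^{2-\epsilon}$ for every estimator as in Lemma 1 that uses $\mathcal G_1$ with $d\le\rho^\beta$.*

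**Proof of Corollary 2:** Use Lemma 6 below, with $\theta=\alpha/m$. The first variance is $1/(\alpha^2I(u))$, and the second is at least $1/(625m^4\alpha^2)$. Substitute $\alpha=2m^5/\rho$. $\Box$

The upper bound in (c) takes two steps. We first find an embedding for a single direction, and then combine a few such embeddings.

**Lemma 2.** *Let $\log\rho\ge m$ and $d_0\ge3$. For every HMM in Definition 2 and every $u\in\mathcal U^{\otimes3}$, some embedding of dimension $d_0$ satisfies*

$$I(u)\le C^m\max\{1,D/d_0\}^{\min(j,2)}\,I_{\mathcal G_j}(u).$$

The proof is in the appendix.

**Lemma 3.** *Let $r=\dim\mathcal T$. Suppose each $u\in\mathcal T$ has an embedding of dimension $d_0$ with $I(u)\le L\,I_{\mathcal G_j}(u)$. Then one embedding of dimension $rd_0$ satisfies $I(u)\le4r^2L\,I_{\mathcal G_j}(u)$ for all $u\in\mathcal T$.*

**Proof of Lemma 3:** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Consider all $g$ with $\|g\|_P=1$ that belong to $\mathcal G_j$ for some $d_0$-dimensional embedding. The functionals $\langle\cdot,g\rangle$ on $\mathcal T$ are bounded, and by hypothesis they span its dual.

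Choose $g_1,\dots,g_r$ whose functionals have absolute determinant at least half the supremum. By Cramer's rule, every other such functional is a combination of these with coefficients in $[-2,2]$. Hence $|\langle u,g\rangle|\le2r\max_i|\langle u,g_i\rangle|$. Concatenate the embeddings of $g_1,\dots,g_r$. $\Box$

All three lower bounds use the same hidden chain. It has uniform $\pi$, and restarts with probability $\alpha\le1/4$:

$$T_\alpha=(1-\alpha)\,\mathrm{Id}+\frac\alpha m\mathbf 1\mathbf 1^\top.$$

Its trigram law is

$$P=(1-\alpha)^2S+\alpha(1-\alpha)Q+\alpha^2P_1^{\otimes3}\ \ge\ \tfrac12S+\tfrac34\alpha Q, \tag{3}$$

where

$$S=\frac1m\sum_hO_h^{\otimes3},\qquad Q=\frac1{m^2}\sum_{h,k}\big(O_h\otimes O_h\otimes O_k+O_k\otimes O_h\otimes O_h\big).$$

Varying $\alpha$ gives the direction

$$u=-2(1-\alpha)S+(1-2\alpha)Q+2\alpha P_1^{\otimes3}. \tag{4}$$

Triples with small $S$ are informative, because they reveal a change of state. We choose emissions for which reduced statistics cannot isolate these triples. Multiplying $P$ and $u$ by a common constant preserves $I/I_{\mathcal G}$, so we will drop normalizing constants.

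**Lemma 4.** *Let $m=3n\ge300$, $\rho>m^{12}$ and $12(d+1)\le n(n-3)/2$. Then $L_1(m,d,\rho)\ge\rho/m^{12}$.*

**Proof of Lemma 4:** Divide the states into three copies $X^1,X^2,X^3$ of $[n]$. For a two-element set $p\subset[n]$ with complement $\bar p$, let $X^s_p$ and $X^s_{\bar p}$ be their copies in $X^s$. Put

$$A_1(p)=X^1_p\cup X^2_{\bar p},\qquad A_2(p)=X^2_p\cup X^3_{\bar p},\qquad A_3(p)=X^3_p\cup X^1_{\bar p}.$$

These three sets partition the states. The words are the complements of the sets $A_s(p)$, together with the complements of single states. There are $v\le m^2$ words, and every state belongs to the same number $w$ of them. Set $O_h(x)=1\{h\in x\}/w$. The complements of single states show that $O$ has rank $m$.

Let $\mathcal Z$ be the set of triples of words with empty intersection. The complements of such a triple must be disjoint sets of size $n$. Two sets $A_s$ with the same subscript always meet. Two with different subscripts are disjoint only if they have the same $p$. So $\mathcal Z$ consists of the orderings of $(A_1(p)^c,A_2(p)^c,A_3(p)^c)$, and each word occurs at most twice in each position of $\mathcal Z$.

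Take $\alpha=11/\rho$ and multiply probabilities by $w^3$. Then $S=|x_1\cap x_2\cap x_3|/m$, and $Q=4/9$ on $\mathcal Z$. By (3),

$$\alpha/3\le P\le\alpha\ \text{ on }\mathcal Z,\qquad 1/(2m)\le P\le1\ \text{ off }\mathcal Z. \tag{5}$$

Since $wP_1\in[2/3,1]$, the spread is at most $(3/2)^3\cdot3/\alpha\le\rho$.

Let $\Delta$ be symmetric and supported on $X^1\times X^1$, with zero diagonal and zero row sums. These matrices form a space of dimension at least $n(n-3)/2$. The family $T_\alpha+\theta\Delta$ has direction

$$u(x)=\frac1m\sum_{h\in x_2}\Big[(\Delta\mathbf 1_{x_1})_h(T_\alpha\mathbf 1_{x_3})_h+(T_\alpha\mathbf 1_{x_1})_h(\Delta\mathbf 1_{x_3})_h\Big].$$

Everywhere $|u(x)|\le m\max_{h,k}|\Delta_{hk}|$. For $p=\{h,k\}$, the zero row sums give

$$u\big(A_1(p)^c,A_2(p)^c,A_3(p)^c\big)=\frac{2(1-\alpha)}m\mathbf 1_p^\top\Delta\mathbf 1_{\bar p}=-\frac{4(1-\alpha)}m\Delta_{hk}.$$

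Thus $\Delta\mapsto u|_{\mathcal Z}$ is injective, and $\|u\|\le m^5\|u|_{\mathcal Z}\|$.

Now fix an embedding. Let $\Pi$ be the Euclidean projection onto $\mathcal G_1$, and let $H$ be its principal submatrix on $\mathcal Z$. The projections $\Pi_s$ onto $F$ in position $s$ commute, so $\Pi\preceq\Pi_1+\Pi_2+\Pi_3$. Each word occurs at most twice per position, and therefore

$$\operatorname{tr}H\le6\dim F\le6(d+1).$$

Fewer than $12(d+1)$ eigenvalues of $H$ exceed $1/2$. We can thus choose $\Delta$ so that $u|_{\mathcal Z}$ is a unit vector orthogonal to their eigenvectors. Then $(\mathrm{Id}-H)b=u|_{\mathcal Z}$ for some $b$ with $\|b\|\le2$.

Extend $b$ by zero and put $\psi=(\mathrm{Id}-\Pi)b$. This array is orthogonal to $\mathcal G_1$, agrees with $u$ on $\mathcal Z$, and has norm at most $2$. For $g\in\mathcal G_1$, (5) gives

$$|\langle u,g\rangle|=|\langle u-\psi,g\rangle|\le(m^5+2)\sqrt{2m}\,\|g\|_P.$$

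Hence $I_{\mathcal G_1}(u)\le8m^{11}$, whereas $I(u)\ge1/\alpha$. The ratio is at least $\rho/(88m^{11})\ge\rho/m^{12}$. $\Box$

In Lemma 4 the bad direction depends on the embedding. In the next two lemmas, proved in the appendix, the single direction (4) is bad for every embedding.

**Lemma 5.** *For all $m\ge2$ and $n\ge1$ there is an $m$-state HMM of the form (3), with spread at most $e^{68mn}$, such that every embedding satisfies*

$$I(u)\ge C^{-m}(n^{m-1}/d)^j\,I_{\mathcal G_j}(u)\qquad(j=1,2).$$

**Lemma 6.** *Fix $\beta,\epsilon>0$. For all large $\rho$ there is an HMM of the form (3), with $m=O(\log\rho)$ states, $\alpha=2m^5/\rho$ and spread at most $\rho$, such that $I(u)\ge\rho^{1-\epsilon}$. Every embedding with $d\le\rho^\beta$ satisfies $I_{\mathcal G_1}(u)\le625m^4$.*

**Proof of Theorem 1:** For (a), the statistic $g=u/P_1^{\otimes3}$ lies in $\mathcal G_3$ for the embedding $y^*$. With $w=u^2/P_1^{\otimes3}$,

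$$\frac{I(u)}{I_{\mathcal G_3}(u)}\le\frac{(\sum w/\lambda)(\sum w\lambda)}{(\sum w)^2}\le\frac{(1+\rho)^2}{4\rho}.$$

The last step is Kantorovich's inequality, which holds for any weights $w\ge0$ when $\max\lambda/\min\lambda\le\rho$.

For (b), the hypotheses force $m\ge300$. Put $n=\lfloor m/3\rfloor\ge100$. Then

$$12(d+1)\le(3n+2)^2/25+12\le n(n-3)/2.$$

If $\rho>m^{12}$, apply Lemma 4 with $3n$ states. Otherwise the claim follows from $L_j\ge1$.

For the upper bound in (c), apply Lemmas 2 and 3 with $d_0=\lfloor d/(2m^2)\rfloor$, and absorb powers of $m$ into $C^m$. For the lower bound, combine $L_j\ge1$ and $L_3\ge L_2$ with Lemma 5, taking $n=\lfloor\log\rho/(68m)\rfloor$. If this $n$ is zero, then $D\le68^m$ and $L_j\ge1$ suffices.

Part (d) follows from Lemma 6, applied with $\epsilon/2$. $\Box$

## 3 Discussion: effect of $\rho$ and $d$ on accuracy

### 3.1 Spread instead of conditioning

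Spectral error bounds are usually governed by $\sigma_m$, the smallest nonzero singular value of the bigram matrix. The loss in Theorem 1 has a different cause. In Lemma 4, the matrix $O$ contains the block $(\mathbf 1\mathbf 1^\top-\mathrm{Id})/w$ with $w\le m^2$. Consequently $\sigma_m\ge1/(2m^5)$ for every $\rho$, while the loss grows linearly in $\rho$. A model can remain equally easy to identify while its reduced moments keep an arbitrarily small share of the information in some direction.

### 3.2 Choosing the dimension

The threshold $m^2$ counts parameters. An HMM has about $m^2$ rare transitions, and the evidence for them can be spread over that many different words. Lemma 4 shows that an embedding needs room for a constant fraction of these words. Lemma 3 shows that a bounded number of coordinates per parameter is enough to reach the polylogarithmic regime.

The remaining loss counts scales. Up to factors $C^m$, there are $D$ distinguishable patterns for the orders of magnitude of a word's likelihoods under the $m$ states. An embedding covers about a fraction $d/D$ of the patterns for each outer word. The middle word then needs a separate weighting only for each *sum* of two outer patterns, which is why its projection is free.

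## 4 Prior work and conclusion

Zhao and Poupart (2014) examine the practical weaknesses of spectral learning. Ma and Rodu (2023) prove a central limit theorem for the estimator of Foster et al. Tran et al. (2016) use the generalized method of moments to obtain estimators that are efficient relative to their moment conditions. Theorem 1 measures the gap that remains after such an optimization when the moments are reduced. As far as we know, this gap has not been quantified before.

There are positive results in weak-signal limits. Huang et al. (2019) establish optimality properties of singular vector features under weak dependence. Balanov et al. (2026) show that moment estimators are almost efficient in Gaussian latent variable models at low signal-to-noise ratio. Part (a) has a similar message as $\rho\to1$. Its proof is the classical argument for least squares with incorrect weights (Watson, 1955). Our contributions are parts (b), (c) and (d).

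The closest precedent for (c) concerns quantization. Bhatt et al. (2021) and Pensia et al. (2022) prove tight logarithmic losses when an observation is quantized to learn about a binary hypothesis. The case $m=2$, $j=1$ has the same shape, and our lattice construction extends the idea of geometrically spaced likelihood ratios. Our lower bounds allow arbitrary real features, which include the indicators of any quantizer.

Lemma 6 borrows from communication complexity. Random sets of this density appear in lower bounds for disjointness under product distributions (Babai et al., 1986; Dershowitz et al., 2021). Bounding low-rank correlation through a witness of small operator norm is standard there (Sherstov, 2011).

We have determined, for fixed $m$, the order of the worst-case information loss on both sides of a threshold at $d\asymp m^2$. We have also determined its exponent when $m\gg\log\rho$ and $d$ is polynomial in $\rho$. The results concern asymptotic variance from independent triples, and the embedding in (c) depends on the HMM. We have not optimized the constants in the threshold, or the factors $m^{12}$ and $C^m$.

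## Appendix: supplemental material

**Proof of Lemma 2:**

We first round the model. Summing (1) over the middle state gives

$$\frac{\lambda(x)}{\max\lambda}=\sum_{h=1}^m f_{1h}(x_1)f_{2h}(x_2)f_{3h}(x_3),$$

with nonnegative factors, and with zero terms added if there are fewer than $m$ states. Each product is at most $1$ everywhere, so we can rescale its factors to lie in $[0,1]$.

Put $n=\lceil\log(m\rho)/m\rceil\le3\log\rho/m$. Replace each $f_{sh}$ by $e^{-mk_{sh}}$, where

$$k_{sh}=\min\{n,\lfloor-m^{-1}\log f_{sh}\rfloor\}.$$

No term decreases. A term whose three exponents are below $n$ grows by a factor of at most $e^{3m}$. Every other term is at most $1/(m\rho)$ after rounding, while the original sum is at least $1/\rho$. We obtain an array $\widetilde P$ with $P\le\widetilde P\le e^{4m}P$. Factoring out its last term gives

$$\widetilde P(x)=w_1(x_1)w_2(x_2)w_3(x_3)\,\Phi\big(z_1(x_1)+z_2(x_2)+z_3(x_3)\big).$$

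Here $w_s>0$, $\Phi(z)=1+\sum_{h<m}e^{-mz_h}$, and $z_s=(k_{sh}-k_{sm})_{h<m}$. Each $z_s$ takes values in the grid $\{-n,\dots,n\}^{m-1}$, which has at most $7^mD$ points.

If $d_0\ge3m$, let $\ell$ be the largest integer with $\ell\le2n+1$ and $3m(2\ell-1)^{m-1}\le d_0$. Otherwise let $\ell=1$. Partition the grid into $M=\lceil(2n+1)/\ell\rceil^{m-1}$ boxes of side at most $\ell$. Either $M=1$ or $d_0<3m(3\ell)^{m-1}$. In both cases,

$$M\le C^m\max\{1,D/d_0\}.$$

For a set $\mathcal E$ of triples, put $g_{\mathcal E}=1_{\mathcal E}\,u/\widetilde P$ and $J_{\mathcal E}=\sum_{\mathcal E}u^2/\widetilde P$. Then

$$\langle u,g_{\mathcal E}\rangle=J_{\mathcal E}=\|g_{\mathcal E}\|_{\widetilde P}^2\ge\|g_{\mathcal E}\|_P^2.$$

So any space containing $g_{\mathcal E}$ has information at least $J_{\mathcal E}$.

Suppose $j\ge2$. There are boxes $R,R'$ such that $\mathcal E=\{z_1\in R,\ z_3\in R'\}$ has $J_{\mathcal E}\ge e^{-4m}I(u)/M^2$. We have

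$$g_{\mathcal E}=u\cdot\sum_{a\in R,\,c\in R'}\frac{1\{z_1=a\}}{w_1}\otimes\frac1{w_2\,\Phi(z_2+a+c)}\otimes\frac{1\{z_3=c\}}{w_3}.$$

The sum $a+c$ takes at most $(2\ell-1)^{m-1}$ values, and $u\in\mathcal U^{\otimes3}$. Hence $g_{\mathcal E}\in F_1\otimes F_2\otimes F_3$, with each $\dim F_s\le m(2\ell-1)^{m-1}$. If $d_0\ge3m$, use a basis of $F_1+F_2+F_3$ as the embedding.

If $d_0<3m$, the boxes are single points. Then $\mathcal E$ is a product set on which $\widetilde P$ is a product measure. Expanding in orthonormal bases writes $g_{\mathcal E}$ as a sum of at most $m^3$ product functions, supported in $\mathcal E$ and orthogonal in $L^2(\widetilde P)$. One of them, $g$, satisfies

$$\langle u,g\rangle=\|g\|_{\widetilde P}^2\ge J_{\mathcal E}/m^3.$$

Use its three factors as the embedding. In either case $I_{\mathcal G_3}(u)\ge e^{-4m}I(u)/(m^3M^2)$.

For $j=1$, choose $\mathcal E=\{z_1\in R\}$ with $J_{\mathcal E}\ge e^{-4m}I(u)/M$. Now $g_{\mathcal E}\in F_1\otimes V\otimes V$ with $\dim F_1\le m\ell^{m-1}$, which suffices if $d_0\ge3m$. Otherwise $\widetilde P$ factors on $\mathcal E$ between $x_1$ and $(x_2,x_3)$. Expanding in the first position alone, we keep one coordinate and lose a factor of at most $m$. $\Box$

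The remaining proofs use the following inequality, valid for a matrix $M$ of rank at most $r$:

$$|\langle\Psi,M\rangle|\le\sqrt r\,\|\Psi\|_{\mathrm{op}}\|M\|. \tag{6}$$

A *flattening* of an array is the matrix whose rows are indexed by one position and whose columns are indexed by the other two.

**Lemma 7.** *Let $g\in\mathcal G_1$ and let $f=f_1\otimes f_2\otimes f_3$. If all three flattenings of $\psi$ have operator norm at most $\eta$, then*

$$|\langle\psi,fg\rangle|\le3\eta\sqrt{d+1}\,\|fg\|.$$

**Proof:** Let $\Pi_s$ project position $s$ orthogonally onto $f_sF$. The array $G=fg$ satisfies

$$G=\Pi_1G+(\mathrm{Id}-\Pi_1)\Pi_2G+(\mathrm{Id}-\Pi_1)(\mathrm{Id}-\Pi_2)\Pi_3G.$$

Each term has norm at most $\|G\|$ and has a flattening of rank at most $d+1$. Apply (6). $\Box$

**Proof of Lemma 5:**

Let $\mathbb L=\{a\in\mathbb Z^m:\sum_ha_h=0\}$ and $\mathbb L_n=\mathbb L\cap[-n,n]^m$. Write $\bar a=\max_ha_h$. The vocabulary is $\mathbb L_{2n}$, so $v\le(5n)^{m-1}$. Put

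$$B=2^{12m},\qquad\alpha=B^{-4n},\qquad O_h(a)\propto B^{a_h-2\bar a}.$$

By symmetry the normalizing constant does not depend on $h$, and we drop it. By (2), the spread is at most $m^2/\alpha^2\le e^{68mn}$.

To check the rank of $O$, suppose $\sum_hc_hB^{a_h}=0$ for every word $a$. Comparing the words $0$ and $\delta_h-\delta_k$ gives $c_k=Bc_h$. Likewise $c_h=Bc_k$, so $c=0$.

For a triple $(a,b,c)$, put

$$t=B^{-\bar a-\bar b-\bar c},\qquad W=\sum_hB^{(a+b+c)_h}.$$

Every $O_h\otimes O_i\otimes O_k$ is at most $t$, and $S=t^2W/m$. By (3) and (4),

$$|u|\le2t,\qquad \frac{t^2W}{2m}\le P\le S+2\alpha t. \tag{7}$$

*The full information.* Take nonzero $a,b\in\mathbb L_n$ whose first coordinates are maximal, and let $c=-a-b$. Then $\alpha\le t\le1/B$, $S=t^2$ and $Q\ge t/m^2$. It follows that

$$u\ge Q/2-2S\ge t/(4m^2),\qquad P\le3t^2.$$

Each such triple contributes at least $1/(48m^4)$ to $I(u)$.

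Some coordinate sum is shared by at least $(n+1)^m/(mn+1)$ points of $\{0,\dots,n\}^m$. Subtracting one of these points from all of them gives $|\mathbb L_n|\ge n^{m-1}/m$. By symmetry there are at least $(|\mathbb L_n|-1)/m\ge n^{m-1}/(2m^2)$ choices for each of $a$ and $b$. Therefore

$$I(u)\ge\frac{n^{2m-2}}{192m^8}. \tag{8}$$

*The reduced information.* Given $g$, put $G=tg$ and $\|G\|_W^2=\sum WG^2$. By (7),

$$|\langle u,g\rangle|\le2\sum|G|,\qquad\|G\|_W^2\le2m\|g\|_P^2. \tag{9}$$

For $k\ge1$, the number of $z\in\mathbb L$ with $\bar z\le k$ is $\binom{mk+m-1}{m-1}\le4^{mk}$. Hence

$$\Gamma:=\sum_{z\in\mathbb L}B^{-\bar z/4}\le1+\sum_{k\ge1}2^{-mk}\le\frac43.$$

Any power of $B^{(a+b+c)_h}$ is a product function, so multiplying by it preserves rank bounds. It is also constant on each set $\{a+b+c=z\}$. For each $z$, fix an index $h(z)$ with $z_{h(z)}=\bar z$.

Let $g\in\mathcal G_2$, and let $G_c^z$ be the restriction of $G(\cdot,\cdot,c)$ to $\{a+b+c=z\}$. For fixed $c$ and $z$, the matrix $G(a,b,c)B^{(a+b+c)_{h(z)}/4}$, indexed by $a$ and $b$, has rank at most $d+1$. The sign matrix of $G_c^z$ has at most one nonzero entry in each row and column. Pairing the two in (6) gives

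$$B^{\bar z/4}\sum_{a,b}|G_c^z|\le\sqrt{d+1}\sum_{z'}B^{\bar z'/4}\|G_c^{z'}\|. \tag{10}$$

Next fix $z'$, and flatten $G\,B^{(a+b+c)_{h(z')}/2}$ with rows indexed by $c$. This matrix also has rank at most $d+1$. Pair it with the matrix whose rows are $G_c^{z'}/\|G_c^{z'}\|$, leaving zero rows as zero. These rows have disjoint supports, so that matrix has operator norm at most $1$. Thus

$$B^{\bar z'/2}\sum_c\|G_c^{z'}\|\le\sqrt{d+1}\,\|G\|_W. \tag{11}$$

Divide (10) by $B^{\bar z/4}$, sum over $c$ and $z$, and use (11). We get $\sum|G|\le\Gamma^2(d+1)\|G\|_W$. By (9),

$$I_{\mathcal G_2}(u)\le32m(d+1)^2.$$

Finally let $g\in\mathcal G_1$, and take $\psi=\operatorname{sign}(G)\,1\{a+b+c=z\}$. The rows of each flattening have disjoint supports of size at most $v$, so we may take $\eta=\sqrt v$. Lemma 7, with $f=tB^{(a+b+c)_{h(z)}/2}$, gives

$$B^{\bar z/2}\sum_{a+b+c=z}|G|\le3\sqrt{v(d+1)}\,\|G\|_W.$$

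Divide by $B^{\bar z/2}$, sum over $z$, and use (9) to obtain

$$I_{\mathcal G_1}(u)\le128m(d+1)(5n)^{m-1}.$$

Comparing the two bounds with (8) proves the lemma. $\Box$

**Proof of Lemma 6:**

Fix an integer $q\ge10$ with $(\beta+2)\log4/\log(q/9)\le\epsilon/2$. Put

$$k=\left\lceil\frac{(\beta+2)\log\rho}{\log(q/9)}\right\rceil,\qquad m=kq^3+3,\qquad\eta=(9/q)^{k/2}.$$

For large $\rho$ we have $\alpha\le1/4$, $(d+1)\eta^2\le\alpha$ and $4^{-k}\ge\rho^{-\epsilon/2}/4$.

The states form $k$ blocks of size $q^3$, plus three extra states. A word is a set of states containing exactly two of the extra ones. Let $\nu$ be the law that picks those two uniformly and includes each other state independently with probability $1/q$. State $h$ emits from $\nu$ conditioned on $h\in x$. The functions $1\{h\in x\}$ are linearly independent, so $O$ has rank $m$.

For the rest of the proof, $O_h,P_1,S,Q,P$ and $u$ denote densities with respect to $\nu$ or $\nu^{\otimes3}$, and $\mathbb E$ is expectation under $\nu^{\otimes3}$. Thus $I(u)=\mathbb E[u^2/P]$ and $\|g\|_P^2=\mathbb E[Pg^2]$. Every nonzero value of $O_h$ lies in $[1,q]$.

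Let $\mathcal Z$ be the set of triples with empty intersection. Then $S=0$ on $\mathcal Z$ and $S\ge1/m$ elsewhere. Any two words share an extra state, so $Q\ge1/m^2$. By (3),

$$P\ge\frac\alpha{2m^2}\ \text{ everywhere},\qquad P\ge\frac1{2m}\ \text{ off }\mathcal Z. \tag{12}$$

Since $P_1^{\otimes3}\le q^3\le m$, we have $\lambda\ge\alpha/(2m^3)$. By (2), $\lambda\le m^2$. So the spread is at most $2m^5/\alpha=\rho$.

*The full information.* On $\mathcal Z$, equations (3) and (4) give $u\ge P/(2\alpha)$. Also

$$\nu^{\otimes3}(\mathcal Z)=\tfrac29(1-q^{-3})^{kq^3}\ge\tfrac29\,4^{-k}.$$

Therefore $I(u)\ge4^{-k}/(36\alpha m^2)\ge\rho^{1-\epsilon}$ for large $\rho$.

*The reduced information.* Let $Z_b$ count the states of block $b$ that lie in all three words. These variables are independent, with mean $1$ and variance at most $1$. Define

$$\psi=\prod_{b=1}^k(1-Z_b).$$

Then $\psi=1$ on $\mathcal Z$, and $\mathbb E(1-\psi)^2\le2$.

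Regard $\psi$ as a kernel between $L^2(\nu)$ in the first word and $L^2(\nu^{\otimes2})$ in the other two. Within one block, put $s_h=1\{h\in x_1\}-q^{-1}$ and $t_h=1\{h\in x_2\cap x_3\}-q^{-2}$. Then

$$Z_b-1=\sum_hs_ht_h+q^{-2}\sum_hs_h+q^{-1}\sum_ht_h.$$

The $s_h$ are orthogonal with squared norms at most $q^{-1}$. The $t_h$ are orthogonal with squared norms at most $q^{-2}$. So the three terms have operator norms at most $q^{-3/2}$, $q^{-1}$ and $q^{-1/2}$, which total at most $3/\sqrt q$. Operator norms multiply over independent blocks, so $\psi$ has norm at most $\eta$. By symmetry, the same holds for its other two flattenings.

Let $f=O_h\otimes O_i\otimes O_l$, so that $0\le f\le m$, and let $g\in\mathcal G_1$. Because $1-\psi$ vanishes on $\mathcal Z$, Cauchy–Schwarz and (12) give

$$|\mathbb E[(1-\psi)fg]|\le2m^{3/2}\|g\|_P.$$

Apply Lemma 7 after multiplying both $\psi$ and $f$ by $\sqrt{\nu^{\otimes3}}$. With (12), it gives

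$$|\mathbb E[\psi fg]|\le3\eta\sqrt{d+1}\;m\sqrt{2m^2/\alpha}\;\|g\|_P\le3\sqrt2\,m^2\|g\|_P.$$

By (4), $u$ is a combination of such functions $f$, with coefficients whose absolute values sum to at most $4$. Hence $|\mathbb E[ug]|\le25m^2\|g\|_P$, which gives $I_{\mathcal G_1}(u)\le625m^4$. $\Box$
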